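\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\Lambda}
\newcommand{\Hs}{\mathcal H}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{condS}{Condition (S)}
\newtheorem*{condG}{Growth Condition (G)}
\newtheorem*{condGG}{Growth Condition (G$_\Gamma$)}
\numberwithin{equation}{section}

\begin{document}
\title{Bounded optimal controls for almost every initial time in a constrained, discontinuous Bolza problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
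\maketitle

\begin{abstract}
We study the Bolza problem
\begin{gather*}
\min J_t(y,u):=\int_t^T\L(s,y(s),u(s))\,ds+g(y(T)),\\
y'=b(y)u,\quad y(t)=x,\quad u(s)\in\mathcal U,\quad y(s)\in\mathcal S,
\end{gather*}
where $\L$ is extended valued, Lipschitz in $s$ and only Borel in $(y,u)$. The known boundedness theorems for optimal controls need constraints that leave room for acceleration, such as a conical $\mathcal U$, and they fail otherwise. We ask for how many initial times they fail. For arbitrary time independent constraints, every $x$ and almost every $t$, all local minimizers satisfy the Du Bois-Reymond condition. Hence their controls are bounded under the growth condition (G) of Cellina, Treu and Zagatti. For growth of order $\beta$, modelled on $|u|^\beta$ ($\beta>1$) and $|u|-|u|^\beta$ ($\beta<1$), the $L^\infty$ norm of the optimal controls is dominated by an $L^\beta$ function of $t$, and the controls lie in weak $L^q$ outside an $\Hs^{1-\beta/q}$-null set of times. A Lavrentiev gap occurs for at most countably many $t$. For convex, lower semicontinuous problems with $\beta<1$, minimizers exist outside an $\Hs^{1-\beta}$-null set. Examples show that these statements are sharp, and that Clarke's weaker growth condition cannot replace (G).
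\end{abstract}

\section{Introduction}

When a Lagrangian is merely measurable in the state, the Lipschitz regularity of its minimizers is proved by changing the speed at which a trajectory is run. One slows down where the velocity is large, which saves cost, and one recovers the lost time by accelerating elsewhere.

For autonomous superlinear problems, Lipschitz regularity goes back to Clarke -- Vinter \cite{CV} and, in the discontinuous case, to Ambrosio -- Ascenzi -- Buttazzo \cite{AAB} and Dal Maso -- Frankowska \cite{DMF}. Superlinearity can be relaxed to Condition (G) of Cellina -- Treu -- Zagatti \cite{CTZ,Cellina}, which admits $|u|-\sqrt{|u|}$, and further to Clarke's Condition (H) \cite{Clarke93}, which admits $\sqrt{1+|u|^2}$. Bettiol and Mariconda \cite{BM1,BM2} treated nonautonomous Borel Lagrangians and controlled-linear dynamics under a Lipschitz condition in time, called (S). In \cite{BM} they proved that the bound on the optimal controls is locally uniform in the initial data $(t,x)$.

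The acceleration has to respect the constraints, and this is secured by structure assumptions.
\begin{itemize}
\item Regularity: in \cite{BM} the control set is a cone, and an extended valued $\L$ must be lower semicontinuous in $(s,u)$, with an effective domain that is open along rays.
\item Existence and minimizing sequences: the constraint on the velocity or the control is a cone in \cite{Clarke93,MTrans} as well. In \cite{MTrans} extended valued Lagrangians are handled by requiring that they blow up at the boundary of their domain.
\item Lavrentiev gap: with one endpoint free, no acceleration is needed \cite{ASC}. With both endpoints fixed, \cite{MGap} asks that all velocities be allowed on some portion of the trajectory.
\end{itemize}
These assumptions exclude, for instance, a closed bound on a single component of the control. They cannot simply be deleted, as the following variant of an example of Alberti \cite[Example 3.4]{MGap} shows. Minimize $\int|y'|^2$ among the paths from $(0,0)$ to $(1,1)$ on the curve $y_2=y_1^{2/3}$, with $0\le y_1'\le1$. If the available time is exactly $1$, there is only one such path and it is not Lipschitz.

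In this example the horizon is the minimal time. We ask whether such failures are always accidents of the horizon: \emph{if the structure assumptions are dropped, how large can the set of bad initial times be?} We are not aware of earlier work on this question.

Theorem~\ref{th:DBR} shows that the set is negligible. Under Condition (S) with a time independent domain, for every $x$ and almost every $t$, all $W^{1,1}$-local minimizers satisfy the Du Bois-Reymond condition. Under (G) their controls are therefore bounded. No semicontinuity or local boundedness is needed, and the constraints may have any shape.

Theorem~\ref{th:main} and Corollary~\ref{co:exist} give finer information. Suppose that $g\ge0$, that the system may rest at $x$, and that (G) holds in a quantitative form of order $\beta$. Then the uniform bound of \cite{BM} is replaced by $\|u_*\|_\infty\le M(t)$ with $M\in L^\beta$, and the exceptional sets are as follows.
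\begin{center}
\begin{tabular}{ll}
Property & Initial times at which it can fail\\ \hline
$u_*\in L^\infty$ & a Lebesgue null set\\
$u_*$ in weak $L^q$ & an $\Hs^{1-\beta/q}$-null set\\
existence (convex case, $\beta<1$) & an $\Hs^{1-\beta}$-null set\\
no Lavrentiev gap & a countable set
\end{tabular}
\end{center}
Section~\ref{sec:sharp} shows that the bad times need not reduce to the minimal time. Already for $\L=|u|^2$ and $\mathcal U=[0,1]\times\R^2$, \emph{every} set allowed by the first, second or fourth line consists of exceptional times for a suitable problem. For a convex Lagrangian that behaves like $|u|-\sqrt{|u|}$, existence can fail on a set of dimension exactly $1/2$. For $\sqrt{1+|u|^2}$ a whole interval of initial times can be bad. Thus (G) and (H), which lead to the same conclusion in \cite{BM}, behave differently here. In Section~\ref{sec:value} we let $t$ and $x$ vary together.

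The idea is to slow down without recovering the lost time. This produces a competitor for an earlier initial time, so an unbounded optimal control forces the value function to have infinite slope. The slowing down is borrowed from \cite{ASC,Cellina,MTrans}. Gaining an estimate at almost every value of a parameter is the principle behind Clarke's generic calmness \cite{Clarke76} and Struwe's monotonicity trick \cite{Struwe}. Jeanjean and Toland \cite{JT} observed that a Denjoy type theorem can replace monotonicity, and we use this device in Theorem~\ref{th:DBR}.

\section{Preliminaries}

\subsection{Basic setting and notation}
For $t\in[t_0,T[$ and $x\in\R^n$, the problem is
\begin{equation}
\min J_t(y,u):=\int_t^T\L(s,y(s),u(s))\,ds+g(y(T))\tag{P$_{t,x}$}
\end{equation}
over $y\in W^{1,1}([t,T];\R^n)$ and measurable $u:[t,T]\to\R^m$ such that
\begin{equation}
y'=b(y)u\ \text{ and }\ u\in\mathcal U\ \text{ a.e.},\qquad y(t)=x,\qquad y([t,T])\subset\mathcal S.\tag{D}
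\end{equation}

\begin{basicass}\leavevmode
\begin{itemize}
\item $\mathcal S\subset\R^n$ and $g:\R^n\to\R\cup\{+\infty\}$ are arbitrary, and $\mathcal U\subset\R^m$ is \textbf{any Borel set}.
\item $b$ is a Borel map into the $n\times m$ matrices, with $|b(y)|\le b_0(1+|y|)$.
\item $\L:[t_0,T]\times\R^n\times\R^m\to[0,+\infty]$ is Borel, and $\L(s,y,u)\ge\alpha|u|-d$ for some $\alpha>0$, $d\ge0$.
\item The control constraint is \textbf{incorporated in the Lagrangian}: we set $\L=+\infty$ for $u\notin\mathcal U$.
\end{itemize}
\end{basicass}

Nonnegativity is a normalization, since a constant may be added to $\L$. We write $\Dom(\L)=\{\L<+\infty\}$. A pair is \textbf{admissible} if it satisfies (D) and has finite cost. The infimum of (P$_{t,x}$) is $V(t,x)$, and the infimum over pairs with bounded control is $V^\infty(t,x)$. Their difference is the \textbf{Lavrentiev gap}.

We denote Lebesgue measure by $|\cdot|$ and Hausdorff measure by $\Hs^\theta$. We write $u\in L^{q,\infty}$ if $\sup_{\nu>0}\nu^q|\{|u|\ge\nu\}|<\infty$. Derivatives of trajectories are extended by zero to $[t_0,T]$.

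Controls are identified with Borel representatives. We shall use that a Borel subset of $[t,T]\times\R$ has a Lebesgue measurable projection on $[t,T]$, over which it admits a Lebesgue measurable selection \cite[Theorems III.22, III.23]{CVal}.

\subsection{Condition (S)}
\begin{condS}
There is $\kappa\ge0$ such that, for all $s,s'\in[t_0,T]$ and all $y,u$,
\[\L(s',y,u)\le e^{\kappa|s'-s|}\L(s,y,u).\]
\end{condS}

\begin{remark}
Autonomous Lagrangians satisfy (S) with $\kappa=0$. In general (S) makes $\Dom(\L)$ independent of $s$. Some restriction of this kind is needed, since a moving domain can prescribe the trajectory.

For time independent domains, Condition (S) of \cite{BM} implies ours once a constant is added so that $\L\ge1+\alpha|u|$. That condition says that, for a.e.\ $\sigma$, the map $\L(\cdot,y,u)$ has Lipschitz constant $\kappa'\L(\sigma,y,u)+A|u|+\gamma(\sigma)$ within a fixed distance of $\sigma$. Cover $[t_0,T]$ by finitely many short intervals centred at such points $\sigma$, of radius $\varepsilon$ with $\kappa'\varepsilon\le1/2$. On each of them $\L(\sigma,y,u)\le C\L(s,y,u)$, and hence $|\partial_s\L|\le C'\L$.
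\end{remark}

\begin{lemma}[\textbf{Changes of time}]\label{le:time}
Assume (S), and let $(y,u)$ be admissible for (P$_{t,x}$). Let $\mu\in L^1(t,T)$ be positive, put $\varphi(s)=T-\int_s^T\mu$, and suppose that $t':=\varphi(t)\ge t_0$. Define $y_\mu=y\circ\varphi^{-1}$ and $u_\mu=(u/\mu)\circ\varphi^{-1}$. Then
\begin{equation}\label{eq:time}
J_{t'}(y_\mu,u_\mu)\le\int_t^Te^{\kappa|\varphi(s)-s|}\,\mu\,\L\Big(s,y,\frac u\mu\Big)\,ds+g(y(T)),
\end{equation}
and $(y_\mu,u_\mu)$ is admissible for (P$_{t',x}$) if the right-hand side is finite. Moreover $y_\mu'\to y'$ in $L^1(t_0,T)$ as $\|\mu-1\|_1\to0$.
\end{lemma}
\begin{proof}
Since $\mu>0$, both $\varphi$ and $\varphi^{-1}$ are increasing and absolutely continuous. So $y_\mu$ is absolutely continuous, has the same image and endpoints as $y$, and satisfies $y_\mu'=b(y_\mu)u_\mu$. A change of variable and (S) give \eqref{eq:time}.

The map $R_\mu v=(v/\mu)\circ\varphi^{-1}$ is a linear isometry of $L^1(t,T)$ into $L^1(t_0,T)$, and $R_\mu y'=y_\mu'$. If $v$ is continuous with compact support in $]t,T[$ and $\|\mu-1\|_1$ is small, then $\|R_\mu v-v\|_1=\int_t^T|v-\mu\,(v\circ\varphi)|$, which tends to $0$. The last claim follows by density.
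\end{proof}

\subsection{Small sets}
The first lemma is a case of a classical theorem on infinite derivatives \cite[Chapter IX]{Saks}.

\begin{lemma}\label{le:Banach}
Let $F:[t_0,T[\,\to[-\infty,+\infty]$ be any function. The set of $t>t_0$ at which $F(t)$ is finite and $(F(t+h)-F(t))/h\to-\infty$ as $h\to0^+$ is negligible. The same holds with $F(t-h)$ in place of $F(t+h)$.
\end{lemma}
\begin{proof}
The first set is a countable union of sets $N$ of the following kind: for some $k$, the diameter of $N$ is less than $1/k$, and every $t\in N$ satisfies $|F(t)|\le k$ and $F(t')<F(t)$ whenever $0<t'-t<1/k$. The restriction $F|_N$ is bounded and decreasing, so it extends to a monotone function on $\R$. The extension has no finite derivative at those points of $N$ that are limits of $N$ from the right. The other points of $N$ are countably many. Hence $|N|=0$. The second claim follows by reflection.
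\end{proof}

We also use the density theorem \cite[Theorem 2.56]{AFP}: for a finite Borel measure $\mathfrak m$ on a Euclidean space and $\theta>0$,
\begin{equation}\label{eq:density}
\limsup_{\rho\to0^+}\rho^{-\theta}\,\mathfrak m(B_\rho(z))<\infty\qquad\text{for $\Hs^\theta$-a.e.\ }z.
\end{equation}

\begin{definition}
Let $0<\theta<1$. A set $N\subset\R$ is \textbf{$\theta$-summable} if the sums $\sum_i(t_{i+1}-t_i)^\theta$, over all finite increasing sequences in $N$, are bounded.
\end{definition}

Such sets were studied by Besicovitch and Taylor \cite{BT}.

\begin{lemma}\label{le:summable}
Let $N\subset[t_0,T]$ be $\theta$-summable. Then $\Hs^\theta(N)=0$, and there is a continuous nondecreasing $G\ge0$ on $[t_0,T]$ such that $G(\tau)-G(t)\ge(\tau-t)^\theta$ whenever $t\in N$ and $\tau\ge t$.
\end{lemma}
\begin{proof}
The closure $\overline N$ is $\theta$-summable. Its $\varepsilon$-separated subsets have $O(\varepsilon^{-\theta})$ points, so $|\overline N|=0$. The components $I_i$ of $[t_0,T]\setminus\overline N$ satisfy $\sum|I_i|^\theta<\infty$. Removing $I_1,\dots,I_k$ leaves finitely many intervals that cover $N$. Since $r\mapsto r^\theta$ is subadditive, the $\theta$-th powers of their lengths add up to at most $\sum_{i>k}|I_i|^\theta$. Thus $\Hs^\theta(N)=0$. By the same subadditivity, $G(\tau)=\sum_i|I_i\cap[t_0,\tau]|^\theta$ has the required properties.
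\end{proof}

\begin{remark}\label{re:Cantor}
A $\theta$-summable set may have Hausdorff dimension $\theta$. An example is the symmetric Cantor set in $[0,1]$ whose $2^j$ intervals of generation $j$ have length $(2^{-j}(j+1)^{-2})^{1/\theta}$.
\end{remark}

\section{Growth conditions}

\subsection{The Growth Condition (G)}
For $(s,y,u)\in\Dom(\L)$, let $\mathcal P(s,y,u)$ be the convex subdifferential of $\mu\mapsto\mu\L(s,y,u/\mu)$ at $\mu=1$. It is the possibly empty set of real numbers $P$ such that
\[\mu\L(s,y,u/\mu)\ge\L(s,y,u)+P(\mu-1)\qquad\forall\mu>0.\]
If $\L(s,y,\cdot)$ is differentiable at $u$, the only candidate is $P=\L-u\cdot\nabla_u\L$.

\begin{condG}
For every $K\ge0$,
\[\sup\{P\in\mathcal P(s,y,u):\ (s,y,u)\in\Dom(\L),\ |y|\le K,\ |u|\ge\nu\}\to-\infty\quad\text{as }\nu\to\infty.\]
\end{condG}

\subsection{The Growth Condition (G$_\Gamma$)}
The quantitative results use a version of (G) that records how much is saved per unit of extra time when the speed is brought below $\nu$.

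\begin{condGG}
For every $K\ge0$ there are $\nu_0>0$ and a continuous, nondecreasing, unbounded function $\Gamma:[\nu_0,\infty[\,\to\,]0,\infty[$ with the following property. If $(s,y,u)\in\Dom(\L)$, $|y|\le K$ and $|u|>\nu\ge\nu_0$, then
\begin{equation}\label{eq:GG}
\mu\L(s,y,u/\mu)+\Gamma(\nu)(\mu-1)\le\L(s,y,u)\qquad\text{for some }\mu\ge|u|/\nu.
\end{equation}
The condition has \textbf{order $\beta>0$} if for every $K$ one can take $\Gamma(\nu)=c\nu^\beta$ with some $c>0$.
\end{condGG}

Inequality \eqref{eq:GG} gives $P\le-\Gamma(\nu)$ for all $P\in\mathcal P(s,y,u)$, so (G$_\Gamma$) implies (G). The usual examples of (G) satisfy (G$_\Gamma$) on every \textbf{star-shaped} domain, that is, one which contains $(s,y,ru)$, $0<r\le1$, together with $(s,y,u)$.

\begin{proposition}[\textbf{Sufficient conditions for (G$_\Gamma$)}]\label{pr:G}
Let $\Dom(\L)$ be star-shaped. Each of the following implies (G$_\Gamma$).
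\begin{enumerate}
\item $\L$ satisfies (G), and the maps $0<r\mapsto\L(s,y,ru)$ are convex.
\item $\L\ge\Theta(|u|)$ with $\Theta(r)/r\to\infty$, and for every $K$ there are $r_0,C>0$ such that $\L\le C$ on $\Dom(\L)\cap\{|y|\le K,\,|u|\le r_0\}$.
\item There is $\beta>1$ such that, for every $K$ and suitable $a,a'>0$, one has $a|u|^\beta-a'\le\L\le a'(1+|u|^\beta)$ on $\Dom(\L)\cap\{|y|\le K\}$. In this case the order is $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to obtain \eqref{eq:GG} for large $\nu$ with some $\Gamma(\nu)\to\infty$, since $\Gamma$ can then be replaced by a continuous nondecreasing unbounded minorant.

1) Take $\mu=|u|/\nu$ and $v=u/\mu$. The convex map $r\mapsto\L(s,y,rv)$ is finite near $r=1$, so it has a subgradient $Q$ there, and $P=\L(s,y,v)-Q$ belongs to $\mathcal P(s,y,v)$. The subgradient inequality at $r=\mu$ reads
\[\L(s,y,u)\ge\mu\L(s,y,v)-P(\mu-1).\]
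As $|v|=\nu$, Condition (G) gives the conclusion.

2) For $\nu\ge r_0$ take $\mu=|u|/r_0$ and $\Gamma(\nu)=r_0\inf_{r\ge\nu}\Theta(r)/r-C$. The left side of \eqref{eq:GG} is at most $\mu(C+\Gamma(\nu))\le\Theta(|u|)$.

3) Fix $\varepsilon\in\,]0,1]$ with $6a'\varepsilon^{\beta-1}\le a$. Take $\mu=|u|/(\varepsilon\nu)$ and $\Gamma(\nu)=a'(\varepsilon\nu)^\beta$. For large $\nu$, the left side of \eqref{eq:GG} is at most $3a'(\varepsilon\nu)^{\beta-1}|u|\le\frac a2|u|^\beta\le\L(s,y,u)$.
\end{proof}

\begin{remark}\label{re:E}
Let $\L=\Theta(|u|)$ on a star-shaped domain, with $\Theta$ convex and $C^1$ on $]0,\infty[$. Put $E(r)=r\Theta'(r)-\Theta(r)$, a nondecreasing function. If $E$ is unbounded, the proof of 1) gives (G$_\Gamma$) with $\Gamma=E$. In particular $1+|u|-|u|^\beta$, $0<\beta<1$, has order $\beta$.
\end{remark}

\section{Regularity for almost every initial time}

An admissible pair $(y_*,u_*)$ is \textbf{$W^{1,1}$-weak optimal} for (P$_{t,x}$) if, for some $\varepsilon>0$, it minimizes $J_t$ among the admissible pairs with $\|y'-y_*'\|_1\le\varepsilon$.

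\begin{theorem}[\textbf{Du Bois-Reymond condition and boundedness for almost every $t$}]\label{th:DBR}
Assume (S) and let $x\in\R^n$. There is a negligible set $N_x\subset[t_0,T[$ with the following property. If $t\notin N_x$ and $(y_*,u_*)$ is any $W^{1,1}$-weak optimal pair for (P$_{t,x}$), there is $p\in W^{1,1}([t,T])$ such that, for a.e.\ $s$,
\begin{equation}\label{eq:DBR}
p(s)\in\mathcal P(s,y_*(s),u_*(s)),\qquad|p'(s)|\le\kappa\L(s,y_*(s),u_*(s)).
\end{equation}
If (G) holds as well, then $u_*$ is essentially bounded and $y_*$ is Lipschitz.
\end{theorem}

\begin{remark}
Condition \eqref{eq:DBR} is the form of the Du Bois-Reymond condition used in \cite{BM}. Here $\Dom(\L)$ may encode any time independent Borel constraint on $(y,u)$. It need not be star-shaped.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:DBR}]
Let $(O_j)$ be a countable base of open sets of $L^1([t_0,T];\R^n)$, and put
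\[V_j(t)=\inf\{J_t(y,u):\ (y,u)\text{ admissible for (P$_{t,x}$)},\ y'\in O_j\}.\]
Let $N_x$ consist of $t_0$ and of the negligible sets that Lemma~\ref{le:Banach} attaches to the functions $V_j$. Take $t\notin N_x$ and a weak optimal pair $(y_*,u_*)$. There is $j$ such that $y_*'\in O_j$ and $J_t(y_*,u_*)=V_j(t)$.

Put $f(s,\mu)=\mu\L(s,y_*(s),u_*(s)/\mu)$ and $L(s)=f(s,1)$. At the points where $L$ is finite, define
\[p^-(s)=\sup_{0<\mu<1}\frac{f(s,\mu)-L(s)}{\mu-1},\qquad p^+(s)=\inf_{\mu>1}\frac{f(s,\mu)-L(s)}{\mu-1}.\]
These extended valued functions are measurable by the projection theorem, and $\mathcal P(s,y_*(s),u_*(s))=\{P\in\R:p^-(s)\le P\le p^+(s)\}$.

Let $a\in\R$, and let $F$ be a subset of positive measure of $\{p^+<a\}$ (respectively, of $\{p^->a\}$). For every small $h>0$ there is a measurable $\mu\ge1$ (respectively, $0<\mu\le1$) such that
\begin{equation}\label{eq:select}
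\mu=1\text{ off }F,\qquad\|\mu-1\|_1=h,\qquad f(s,\mu(s))\le L(s)+a(\mu(s)-1).
\end{equation}
Indeed, select measurably on $F$ a value $\mu(s)\ne1$ on the appropriate side of $1$ that satisfies the last inequality. Pass to a subset of positive measure on which $\mu$ is bounded, intersect it with a suitable interval $[t,s_h]$, and put $\mu=1$ elsewhere.

\smallskip\noindent
\emph{Claim 1: $\essinf p^+>-\infty$ and $\esssup p^-<+\infty$.}
Suppose that $\essinf p^+=-\infty$. For any $a\in\R$, apply Lemma~\ref{le:time} with $\mu\ge1$ as in \eqref{eq:select}. For all small $h$ the new pair starts at time $t-h$ and its derivative lies in $O_j$. Therefore
\[V_j(t-h)-V_j(t)\le e^{\kappa h}\Big(\int_t^TL+ah\Big)-\int_t^TL=\Big(a+\kappa\int_t^TL\Big)h+o(h).\]
As $a$ is arbitrary, $(V_j(t-h)-V_j(t))/h\to-\infty$, contrary to $t\notin N_x$. If $\esssup p^-=+\infty$, we use $\mu\le1$ and obtain $V_j(t+h)-V_j(t)\le(-a+\kappa\int_t^TL)h+o(h)$ for every $a$. This is again a contradiction.

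\smallskip
Fix a real number $C\ge\esssup p^-$. Put $\varrho(s)=\kappa\int_t^sL$ and
\[p(s)=\essinf_{\sigma\in[t,T]}\big\{\min\{p^+(\sigma),C\}+|\varrho(s)-\varrho(\sigma)|\big\}.\]
By Claim 1, $p$ is finite. Also $|p(s)-p(s')|\le|\varrho(s)-\varrho(s')|$, so $p\in W^{1,1}$ and $|p'|\le\kappa L$. For a.e.\ $\sigma$, the inequality $p(s)\le p^+(\sigma)+|\varrho(s)-\varrho(\sigma)|$ holds for all rational $s$. Letting $s\to\sigma$ gives $p\le p^+$ a.e.

\smallskip\noindent
\emph{Claim 2: $p^-\le p$ a.e.}
Otherwise there are $a\in\R$, $\varepsilon>0$ and a set $F_1$ of positive measure on which $p^->a$ and $p<a-4\varepsilon$. Note that $a<C$. We may assume that $\varrho$ oscillates by less than $\varepsilon$ on $F_1$. Pick $s_1\in F_1$. By the definition of $p(s_1)$, there is a set $F_2$ of positive measure on which
\[p^++|\varrho(s_1)-\varrho|<a-4\varepsilon,\]
and on which $\varrho$ oscillates by less than $\varepsilon$. Pick $s_2\in F_2$ and put $D=|\varrho(s_1)-\varrho(s_2)|$. Then $p^+<a-D-3\varepsilon$ on $F_2$, and the convex hull $I$ of $F_1\cup F_2$ satisfies $\kappa\int_IL\le D+2\varepsilon$.

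Choose disjoint subsets of positive measure of $F_1$ and $F_2$. Apply \eqref{eq:select} with the same $h$ on both: on the first with $\mu\le1$ and level $a$, on the second with $\mu\ge1$ and level $a-D-3\varepsilon$. For the resulting $\mu$ we have $\varphi(t)=t$, $\varphi(s)=s$ outside $I$, and $|\varphi(s)-s|\le h$. By \eqref{eq:time}, the cost of the new pair minus $J_t(y_*,u_*)$ is at most
\[e^{\kappa h}\Big(\int_IL-(D+3\varepsilon)h\Big)-\int_IL\le-\varepsilon h+o(h).\]
For small $h$ this contradicts weak optimality.

\smallskip
Thus \eqref{eq:DBR} holds. Since $p$ and $y_*$ are bounded, (G) implies that $u_*$ is essentially bounded, and so is $y_*'=b(y_*)u_*$.
\end{proof}

We turn to estimates for global minimizers. Let $x\in\R^n$, $\delta\in\,]t_0,T[$ and real numbers $C_0,B$ satisfy
\begin{equation}\label{eq:R}
g\ge0,\qquad\L(\cdot,x,0)\le C_0,\qquad V(\delta,x)+C_0(\delta-t_0)<B.
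\end{equation}
The second condition allows the system to rest at $x$. Prefixing a rest to an admissible pair shows that
\[W(t):=V(t,x)+C_0(t-t_0)\]
is nondecreasing on $[t_0,\delta]$, with $0\le V(\cdot,x)\le W\le W(\delta)<B$. By Gronwall's lemma, an admissible pair issued from $x$ with cost at most $B$ satisfies
\[|y|\le K:=(1+|x|)\exp\big(b_0(B+d(T-t_0))/\alpha\big).\]
Below, $\nu_0$ and $\Gamma$ are those of (G$_\Gamma$) for this $K$, and $\Phi:=\kappa Be^{\kappa(T-t_0)}$.

\begin{theorem}[\textbf{Integral bound and size of the exceptional sets}]\label{th:main}
Assume (S), (G$_\Gamma$) and \eqref{eq:R}.
\begin{enumerate}
\item There is a measurable $M:[t_0,\delta]\to[\nu_0,\infty[$ with
\[\int_{t_0}^\delta\Gamma(M(t))\,dt\le B+(\delta-t_0)\big(\Phi+\Gamma(\nu_0)\big)\]
such that, for a.e.\ $t$, every optimal control of (P$_{t,x}$) satisfies $\|u_*\|_\infty\le M(t)$. For the same $t$, whether or not minimizers exist, (P$_{t,x}$) has a minimizing sequence with $\|u_j\|_\infty\le M(t)$.
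\item For every $t\in[t_0,\delta[$ we have $V^\infty(t,x)-V(t,x)\le W(t^+)-W(t)$. Hence a Lavrentiev gap occurs for at most countably many such $t$, and the gaps add up to at most $B$.
\item Let (G$_\Gamma$) have order $\beta$, and let $\max\{1,\beta\}<q<\infty$. For $t\in[t_0,\delta]$ outside an $\Hs^{1-\beta/q}$-null set, every optimal control of (P$_{t,x}$) belongs to $L^{q,\infty}$.
\end{enumerate}
\end{theorem}

All three claims rest on one inequality.

\begin{lemma}[\textbf{Slowing down}]\label{le:slow}
Under the assumptions of Theorem~\ref{th:main}, let $t\in[t_0,\delta]$ and let $(y,u)$ be admissible for (P$_{t,x}$) with $J_t(y,u)\le B$. For every $\nu\ge\nu_0$ there is a number $H$ with
\begin{equation}\label{eq:H}
\frac1\nu\int_t^T(|u|-\nu)^+\,ds\le H\le\frac B{\Gamma(\nu)}
\end{equation}
such that, for $0\le h\le\min\{H,t-t_0\}$,
\begin{equation}\label{eq:key}
(\Gamma(\nu)-\Phi)\,h\le W(t)-W(t-h)+J_t(y,u)-V(t,x).
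\end{equation}
If $H\le t-t_0$ and $\Gamma(\nu)\ge\Phi$, then (P$_{t-H,x}$) has an admissible pair with control bounded by $\nu$ and cost at most $J_t(y,u)$.
\end{lemma}
\begin{proof}
On $\{|u|>\nu\}$ select a measurable $\bar\mu\ge|u|/\nu$ satisfying \eqref{eq:GG} a.e., and put $\bar\mu=1$ elsewhere. Let $H=\int_t^T(\bar\mu-1)$ and $A=\int_t^T\L(s,y,u)\,ds\le B$. Since $\Gamma(\nu)(\bar\mu-1)\le\L(s,y,u)$, we get \eqref{eq:H}.

Given $h$, let $\mu=\bar\mu$ on $[t,s_h]$ and $\mu=1$ afterwards, where $s_h$ is chosen so that $\int_t^T(\mu-1)=h$. By \eqref{eq:time} and \eqref{eq:GG},
\[J_{t-h}(y_\mu,u_\mu)\le e^{\kappa h}\big(A-\Gamma(\nu)h\big)+g(y(T))\le J_t(y,u)-(\Gamma(\nu)-\Phi)h,\]
because $(e^{\kappa h}-1)B\le\Phi h$. Now \eqref{eq:key} follows from $V(t,x)-V(t-h,x)\le W(t)-W(t-h)$. For $h=H$ we have $\mu=\bar\mu$ a.e., and so $|u_\mu|\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
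1) Let $t\in\,]t_0,\delta[$ be a point where $W$ is differentiable. Let $M(t)$ be the least $\nu\ge\nu_0$ with
\[\Gamma(\nu)=W'(t)+\Phi+\Gamma(\nu_0).\]
Put $M=\nu_0$ on the remaining null set. The integral bound follows from $\int_{t_0}^\delta W'\le B$.

Take $\nu=M(t)$, so that $\Gamma(\nu)-\Phi>W'(t)\ge0$. Apply Lemma~\ref{le:slow} to an optimal pair. If $H>0$, dividing \eqref{eq:key} by $h$ and letting $h\to0$ gives $\Gamma(\nu)-\Phi\le W'(t)$, which is false. So $H=0$, and $|u_*|\le\nu$ a.e.\ by \eqref{eq:H}.

Next, for small $h>0$, apply the lemma to a pair for (P$_{t+h,x}$) with cost at most $V(t+h,x)+h^2$. If $H\ge h$, then $(\Gamma(\nu)-\Phi)h\le W(t+h)-W(t)+h^2$, which fails for small $h$. So $H<h$, and the lemma provides a pair that starts at time $t+h-H$ and has control bounded by $\nu$. After prefixing a rest, it is admissible for (P$_{t,x}$), with cost at most $V(t+h,x)+h^2+C_0h$. This bound tends to $V(t,x)$ as $h\to0$.

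2) Let $t\in[t_0,\delta[$. For small $h>0$ take again a pair for (P$_{t+h,x}$) with cost at most $V(t+h,x)+h^2$, and choose $\nu$ with $\Gamma(\nu)\ge\max\{\Phi,B/h\}$. Then $H\le h$ by \eqref{eq:H}. As above,
\[V^\infty(t,x)\le V(t+h,x)+h^2+C_0h=V(t,x)+W(t+h)-W(t)+h^2.\]
Let $h\to0$.

3) Put $\theta=1-\beta/q$. Extend $W$ by constants outside $[t_0,\delta]$ and apply \eqref{eq:density} to the measure $dW$. For $\Hs^\theta$-a.e.\ $t\in\,]t_0,\delta]$ there is $C_t$ such that $W(t)-W(t-h)\le C_th^\theta$ for $0\le h\le t-t_0$. Take such a $t$ and an optimal pair. For large $\nu$ we have $H\le t-t_0$ and $\Gamma(\nu)-\Phi\ge c\nu^\beta/2$. Then \eqref{eq:key} with $h=H$ gives $c\nu^\beta H\le2C_tH^\theta$. By \eqref{eq:H},
\[|\{|u_*|\ge2\nu\}|\le H\le(2C_t/c)^{q/\beta}\,\nu^{-q}.\qedhere\]
\end{proof}

Under slow growth a minimizing sequence may develop a jump, so that existence is also in question.

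\begin{corollary}[\textbf{Existence under slow growth}]\label{co:exist}
In addition to the assumptions of Theorem~\ref{th:main}, suppose that $\L$ is lower semicontinuous and convex in $u$, that $b$ is continuous, that $\mathcal S$ is closed and that $g$ is lower semicontinuous. Then (P$_{t,x}$) has a solution for a.e.\ $t\in[t_0,\delta]$. If (G$_\Gamma$) has order $\beta<1$, the times at which it has none form a countable union of $(1-\beta)$-summable sets, and hence an $\Hs^{1-\beta}$-null set.
\end{corollary}
\begin{proof}
Let $t\in\,]t_0,\delta]$ and let $(y_j,u_j)$ be a minimizing sequence with costs at most $B$. Suppose that $(u_j)$ is equi-integrable. Along a subsequence, $u_j\rightharpoonup u$ in $L^1$ and $y_j\to y$ uniformly, and $(y,u)$ satisfies (D). The integral of a nonnegative, lower semicontinuous integrand that is convex in $u$ is lower semicontinuous under these convergences \cite{Ioffe}. So $(y,u)$ is optimal.

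Hence, if there is no solution, there is $\ell>0$ such that $\limsup_j\int_t^T(|u_j|-\nu)^+>\ell$ for every $\nu$. For small $h>0$ apply Lemma~\ref{le:slow} with $\nu=\ell/h$. By \eqref{eq:H}, $H>h$ for infinitely many $j$. Passing to the limit in \eqref{eq:key} gives
\[W(t)-W(t-h)\ge\big(\Gamma(\ell/h)-\Phi\big)h\qquad\text{for all small }h>0.\]
In particular $W$ is not differentiable at $t$, which proves the first claim.

If the order is $\beta<1$, then $t$ belongs to one of the sets
\[N_k=\{t\in[t_0+1/k,\delta]:\ W(t)-W(t-h)\ge h^{1-\beta}/k\text{ for }0<h\le1/k\}.\]
For an increasing sequence of points of $N_k$ in an interval of length $1/k$,
\[\sum_i(t_{i+1}-t_i)^{1-\beta}\le k\sum_i\big(W(t_{i+1})-W(t_i)\big)\le kB.\]
So $N_k$ is a finite union of $(1-\beta)$-summable sets, and Lemma~\ref{le:summable} applies.
\end{proof}

\section{Sharpness of the exceptional sets}\label{sec:sharp}

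In this section $[t_0,T]=[0,2]$, $\delta=1$, $x=0$, and $b$ is the identity. Let $\Theta:[0,\infty[\,\to[0,\infty[$ be convex, nondecreasing, nonconstant and $C^1$, and put $E(r)=r\Theta'(r)-\Theta(r)$. A \textbf{$\Theta$-problem} is one in which $\L=\Theta(|u|)$ on a closed convex set $\mathcal U\ni0$, the set $\mathcal S$ is compact, $g\ge0$ is lower semicontinuous, and $V(1,0)<\infty$.

If $E$ is unbounded, every result of the previous section applies to $\Theta$-problems, by Remark~\ref{re:E}. Our models are
\[\Theta_\beta(r)=r^\beta\quad(\beta>1),\qquad\Theta_\beta(r)=1+r-(1+r)^\beta\quad(0<\beta<1).\]
In both cases $E(r)\sim|\beta-1|\,r^\beta$ as $r\to\infty$, so the order is $\beta$.

\begin{theorem}[\textbf{Prescribed exceptional times}]\label{th:sharp}
In each of the following cases there is a $\Theta$-problem with $\mathcal U=[0,1]\times\R^2$ that is solvable for every $t\in[0,1]$ and has the stated property.
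\begin{enumerate}
\item Let $\Theta=\Theta_\beta$, and let $M_0:[0,1]\to[0,+\infty]$ be measurable with $\int_0^1M_0^\beta<\infty$. For every $t\in[0,1]$, all optimal controls satisfy $\|u_*\|_\infty\ge M_0(t)$.
\item Let $\Theta=\Theta_\beta$, let $\tau_i\in[0,1[$ be distinct, and let $\varepsilon_i>0$ be summable. The Lavrentiev gap at $t=\tau_i$ equals $\varepsilon_i$ for every $i$.
\item Let $\Theta=\Theta_\beta$ with $1<\beta<q<\infty$, and let $N\subset[0,1]$ be $\Hs^{1-\beta/q}$-null. For $t\in N$, no optimal control belongs to $L^{q,\infty}$.
\item Let $E$ be bounded. For every $t\in[0,1]$, all optimal controls are unbounded.
\end{enumerate}
\end{theorem}

\begin{remark}
In 1) we may take $M_0=+\infty$ on any null set, for instance on a dense $G_\delta$. The optimal controls are then bounded for almost every initial time, but unbounded for a generic one in the sense of Baire.

Case 4) includes $\sqrt{1+|u|^2}$, which satisfies Clarke's Condition (H). Together with Theorem~\ref{th:DBR}, it shows that almost everywhere boundedness holds for all $\Theta$-problems if and only if $E$ is unbounded, that is, if and only if $\Theta(|u|)$ satisfies (G).
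\end{remark}

The construction gives each departure time $t$ its own road, which contains a steep stretch for each interval $I_k$ that contains $t$. The final cost makes it optimal to drive at full speed.

\begin{lemma}\label{le:roads}
For $k\ge1$ let $I_k$ be a bounded open interval, and let $v_k\ge1$ and $d_k>0$. Fix $e_0\ge\max\{E(2),0\}$, and put $e_k=(E(2v_k)-e_0)^+$ and $a_k=\Theta(2v_k)d_k$. Suppose that
\begin{equation}\label{eq:sum}
\sum_{k\ge1}d_k\le1,\qquad\sum_{k\ge1}(e_k|I_k|+a_k)<\infty.
\end{equation}
Let $G_1:[0,1]\to[0,\infty[$ be nondecreasing and left continuous. There is a $\Theta$-problem with $\mathcal U=[0,1]\times\R^2$ such that $V(\cdot,0)-G_1$ is continuous on $[0,1]$ and, for every $t\in[0,1]$:
\begin{enumerate}
\item[a)] optimal pairs exist, and each of them satisfies $|u_*|\ge1$ a.e.\ and $|\{|u_*|\ge v_k\}|\ge d_k$ for all $k$ such that $t\in I_k$;
\item[b)] if $t<1$, every admissible pair that is not optimal has cost at least $V(t,0)+G_1(t^+)-G_1(t)$.
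\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The state constraint.} Choose disjoint intervals $D_k\subset[0,1]$ of length $d_k$. For $c\in\mathcal C:=\{0,1\}^{\mathbb N}$ put $\pi(c)=\sum_{k\ge1}c_k3^{-k}$ and
\[\gamma_c(z)=\Big(z,\ \pi(c)z,\ \sum_kc_kv_k|D_k\cap[0,z]|\Big),\qquad0\le z\le2.\]
The series converges uniformly, because $\sum a_k<\infty$ and $\Theta$ grows at least linearly. So $\mathcal S=\{\gamma_c(z):c\in\mathcal C,\ 0\le z\le2\}$ is compact. The speed $w_c=|\gamma_c'|$ lies in $[v_k,2v_k]$ on each $D_k$ with $c_k=1$, and in $[1,2]$ elsewhere. By dominated convergence, $A_c(z)=\int_0^z\Theta(w_c)$ is continuous in $(z,c)$. Let $C$ be its maximum.

\emph{The final cost.} Let $Z$ be the set of $(\tau,c)\in[0,1]\times\mathcal C$ such that $c_k=1$ whenever $\tau\in I_k$, and $c_k=0$ whenever $\tau\notin\overline{I_k}$. It is compact and projects onto $[0,1]$. For $k\ge1$ with $e_k>0$ put $I_k^*=[\inf I_k-a_k/e_k,\ \sup I_k]$, and define
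\[G(\tau)=(e_0+1)\tau+\sum_{k\ge1,\ e_k>0}e_k\,|I_k^*\cap[0,\tau]|.\]
By \eqref{eq:sum}, $G$ is finite and continuous. If $(\tau,c)\in Z$ and $0\le h\le\tau$, then
\begin{equation}\label{eq:Ginc}
G(\tau)-G(\tau-h)\ge(e_0+1)h+\sum_{c_k=1}\min\{e_kh,a_k\}.
\end{equation}
The map $(\tau,c)\mapsto\gamma_c(2-\tau)$ is continuous and injective on $Z$. We obtain a lower semicontinuous $g\ge0$ by setting
\[g(\gamma_c(2-\tau))=C+G(\tau)+G_1(\tau)-A_c(2-\tau)\qquad\text{for }(\tau,c)\in Z,\]
and $g=+\infty$ at all other points.

\emph{The optimal pairs.} Let $(y,u)$ be admissible for (P$_{t,0}$). Its first component $y_1$ is nondecreasing. On the interval where $y_1>0$, the ratio $y_2/y_1$ is continuous with values in the Cantor set $\pi(\mathcal C)$, so it is constant. As $\pi$ is injective, there is $(\tau,c)\in Z$ such that $y=\gamma_c(y_1)$ and $y_1(2)=2-\tau$. Writing $w=w_c(y_1)$, we have $|u|=wu_1$ a.e., and
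\[h:=\tau-t=\int_t^2(1-u_1)\,ds\ge0,\qquad A_c(2-\tau)=\int_t^2\Theta(w)u_1\,ds.\]
Convexity gives $\Theta(w)u_1-\Theta(wu_1)\le E(w)(1-u_1)$. Consider
\[\Delta=\Theta(w)u_1-\Theta(wu_1)-e_0(1-u_1).\]
At the times when $y_1\in D_k$ with $c_k=1$, we have both $\Delta\le e_k(1-u_1)$ and $\Delta\le\Theta(w)u_1$. The integral of $\Delta$ over these times is thus at most $\min\{e_kh,a_k\}$. At all other times $\Delta\le0$. By \eqref{eq:Ginc},
\[A_c(2-\tau)-\int_t^2\Theta(|u|)\,ds\le G(\tau)-G(t)-h,\]
and therefore
\[J_t(y,u)\ge C+G(t)+G_1(t+h)+h.\]
The admissible pairs with $h=0$ are given by $y(s)=\gamma_c(s-t)$ with $(t,c)\in Z$, and each has cost $C+G(t)+G_1(t)$. So these are exactly the optimal pairs, and $V(t,0)=C+G(t)+G_1(t)$. All the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We apply Lemma~\ref{le:roads}. Unless stated otherwise, $G_1=0$, $e_0=\max\{E(2),0\}$ and $d_k=2^{-k}/(1+\Theta(2v_k))$. With this choice of $d_k$, \eqref{eq:sum} reduces to $\sum e_k|I_k|<\infty$. For $\Theta=\Theta_\beta$ we have $e_k\le C_\beta v_k^\beta$.

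1) Since $\sum_{j\ge0}2^{j\beta}|\{M_0>2^j\}|<\infty$, there are nonempty bounded open sets $U_j\supset\{M_0>2^j\}$ with $\sum_j2^{j\beta}|U_j|<\infty$. Let $(I_k)$ list the components of all the $U_j$, and put $v_k=2^{j+1}$ for those of $U_j$. By a), $\|u_*\|_\infty\ge1$, and $\|u_*\|_\infty\ge2^{j+1}$ whenever $M_0(t)>2^j$. Hence $\|u_*\|_\infty\ge M_0(t)$.

2) Use the data of 1), with $M_0=+\infty$ at the points $\tau_i$ and $M_0=0$ elsewhere, and take $G_1(\tau)=\sum_{\tau_i<\tau}\varepsilon_i$. At $t=\tau_i$ no bounded control is optimal, so the gap is at least $\varepsilon_i$ by b). It is at most $\varepsilon_i$ by Claim 2 of Theorem~\ref{th:main}.

3) Put $\theta=1-\beta/q$. There are open intervals $I_k$ with $\sum|I_k|^\theta\le1$ such that each point of $N$ lies in infinitely many of them. Let $d_k=|I_k|$, choose $1\le m_k\to\infty$ with $\sum m_k^\beta d_k^\theta<\infty$, and put $v_k=m_kd_k^{-1/q}$. Since $v_k^\beta d_k=m_k^\beta d_k^\theta$, condition \eqref{eq:sum} holds. For $t\in N$, a) gives $v_k^q|\{|u_*|\ge v_k\}|\ge m_k^q$ for infinitely many $k$.

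4) Take $e_0=\max\{\sup E,0\}$, $I_k=\,]-1,2[$ and $v_k=k$. Then $e_k=0$ for all $k\ge1$, and a) gives the conclusion.
\end{proof}

\begin{theorem}[\textbf{The slow growth case}]\label{th:slowsharp}
Let $0<\beta<1\le q<\infty$ and $\theta=1-\beta/q$, and let $N\subset[0,1]$ be $\theta$-summable. There is a $\Theta_\beta$-problem in the plane such that, for every $t\in N$:
\begin{enumerate}
\item if $q=1$, then (P$_{t,0}$) has no solution;
\item if $q>1$, then (P$_{t,0}$) has a unique optimal control, which belongs to no $L^r$ with $r>q$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Remark~\ref{re:Cantor}, $N$ may have dimension $\theta$. So the exponents in Corollary~\ref{co:exist} and in Claim 3 of Theorem~\ref{th:main} cannot be lowered when $\beta<1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:slowsharp}]
If $q=1$, let $f\equiv1$ on $[0,2]$. If $q>1$, let $f\in W^{1,q}(0,2)$ be nondecreasing, with $f(0)=0$ and $f'\notin L^r(0,1)$ for all $r>q$. Let $\mathcal S$ be the union of the graph of $f$ and the segment $\{0\}\times[0,f(0)]$, and let $\mathcal U=[0,1]\times[0,\infty[$. Put
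\[w=\sqrt{1+(f')^2},\qquad A(z)=f(0)+\int_0^z\Theta_\beta(w),\qquad C_1=\Big(f(0)+\int_0^2w^q\Big)^{\beta/q}.\]
With $G$ as in Lemma~\ref{le:summable}, let $\widetilde G=A(2)+(C_1+1)G$. Define
\[g(2-\tau,f(2-\tau))=\widetilde G(\tau)-A(2-\tau)\qquad(0\le\tau\le2),\]
and $g=+\infty$ off the graph of $f$.

An admissible trajectory first climbs the vertical segment, with $u_1=0$ and $\int|u|=f(0)$. It then follows the graph, with $|u|=w(y_1)u_1$, up to some abscissa $2-\tau$. As before, $h:=\tau-t=\int_t^2(1-u_1)\ge0$. For both $q=1$ and $q>1$ we have $\int_t^2|u|^q\le f(0)+\int_0^2w^q$.

Write $\Theta_\beta(r)=r-\psi(r)$, where $\psi(r)=(1+r)^\beta-1$ is increasing and $0\le\psi(r)\le r^\beta$. On the graph,
\[\Theta_\beta(w)u_1-\Theta_\beta(|u|)=\psi(|u|)-u_1\psi(w)\le(1-u_1)|u|^\beta.\]
On the segment, $|u|-\Theta_\beta(|u|)\le(1-u_1)|u|^\beta$. By H\"older's inequality,
\[A(2-\tau)-\int_t^2\Theta_\beta(|u|)\,ds\le\int_t^2(1-u_1)|u|^\beta\,ds\le C_1h^\theta.\]
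For $t\in N$ it follows that
\[J_t(y,u)\ge\widetilde G(t+h)-C_1h^\theta\ge\widetilde G(t)+h^\theta.\]

If $q>1$, exactly one pair has $h=0$. Its control is $u(s)=(1,f'(s-t))$ and its cost is $\widetilde G(t)$. This proves 2).

If $q=1$, climbing the segment takes positive time, so every admissible pair has $h>0$ and cost greater than $\widetilde G(t)$. Climbing it in time $h$ and continuing with $u=(1,0)$ costs at most $\widetilde G(t+h)$, which tends to $\widetilde G(t)$ as $h\to0$. So the infimum is not attained.
\end{proof}

\section{Bounded variation of the value function}\label{sec:value}

We finally consider the \textbf{calculus of variations}, where $m=n$ and $b$ is the identity. The local Lipschitz continuity of $V$ proved in \cite{DMF,BM} is lost under general constraints. For example, if $\L=0$ on $\mathcal U=[-1,1]$ and $g$ is the characteristic function of $]-\infty,0[$, then $V$ jumps across the line $x+T-t=0$. We show that jumps along Lipschitz graphs are the only discontinuities, and we estimate the bad set in $(t,x)$.

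\begin{corollary}[\textbf{Exceptional initial data}]
Assume (S), (G$_\Gamma$) of order $\beta$, and $g\ge0$. Let $\Omega\subset\mathcal S$ be an open ball and let $\delta\in\,]t_0,T[$. Suppose that $V(\delta,\cdot)$ is bounded on $\Omega$, and that $\L\le C_0$ on $[t_0,T]\times\Omega\times\{|u|\le r\}$ for some $r>0$. Put $Q=\,]t_0,\delta[\,\times\Omega$.
\begin{enumerate}
\item $V\in BV(Q)$. Outside countably many graphs $t=\tau(x)$ of $1/r$-Lipschitz functions, $V$ is continuous and there is no Lavrentiev gap.
\item For a.e.\ $(t,x)\in Q$, all optimal controls are bounded. For $\max\{1,\beta\}<q<\infty$, they belong to $L^{q,\infty}$ outside an $\Hs^{n+1-\beta/q}$-null subset of $Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $W(t,x)=V(t,x)+C_0(t-t_0)$ on $[t_0,\delta]\times\Omega$. Prefixing a straight segment to an admissible trajectory gives
\begin{equation}\label{eq:cone}
W(t',x')\le W(t,x)\qquad\text{whenever }|x'-x|\le r(t-t').
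\end{equation}
In particular $0\le W<B$ for some $B$, and \eqref{eq:R} holds at every $x\in\Omega$.

1) For $a\in\R$ let $\tau_a(x)=\inf(\{t:W(t,x)>a\}\cup\{\delta\})$. By \eqref{eq:cone}, $\tau_a$ is $1/r$-Lipschitz. In $Q$ we have $W>a$ where $t>\tau_a(x)$, and $W\le a$ where $t<\tau_a(x)$. The sets $\{W>a\}$ are therefore measurable, with uniformly bounded perimeter in $Q$, and the coarea formula gives $W\in BV(Q)$. The same description shows that $W$ is continuous at each point that lies on none of the graphs of $\tau_a$, $a\in\mathbb Q$. By Claim 2 of Theorem~\ref{th:main}, there is no gap at such a point.

2) The derivative $\mathfrak m=\partial_tW$ is a finite positive measure on $Q$, obtained by integrating the measures $dW(\cdot,x')$ over $x'\in\Omega$. Let $(t,x)\in Q$ and let $h>0$ be small. If $|x'-x|\le rh$, then \eqref{eq:cone} gives
\[W(t+h,x')-W(t-2h,x')\ge W(t,x)-W(t-h,x).\]
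Integrating in $x'$, we obtain
\[\mathfrak m\big([t-2h,t+h]\times B_{rh}(x)\big)\ge|B_{rh}(x)|\,\big(W(t,x)-W(t-h,x)\big).\]
Fix $\theta\in\,]0,1]$. By \eqref{eq:density}, $W(t,x)-W(t-h,x)=O(h^\theta)$ at $\Hs^{n+\theta}$-almost every point of $Q$. For $\theta=1$, \eqref{eq:key} then forces $H=0$ for optimal pairs and large $\nu$, so the optimal controls are bounded. For $\theta=1-\beta/q$, we conclude as in the proof of Claim 3 of Theorem~\ref{th:main}.
\end{proof}

\end{document}
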